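# The Number of Breakpoints of the Robustness Function of a Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *robustness function* of a weighted matroid gives, for each budget, the largest amount by which the weight of a minimum base can be raised when every element has a cost per unit of increase. Frederickson and Solis-Oba showed that, for $m$ elements and rank $n$, it is piecewise linear with at most $mn$ breakpoints. We ask how many breakpoints it can really have. For arbitrary positive costs and $m\ge 2n$, we prove that the maximum is $\Theta(m\min\{n,\sqrt m\})$ for scheduling matroids. For graphic and for transversal matroids it is $\Omega(m\min\{n,m/\log m\})$, which is tight when $m\ge n\log n$. We also give a deterministic algorithm that computes the whole robustness function of any scheduling matroid with $\tilde O(m\min\{n,\sqrt m\})$ arithmetic operations. This improves the published bound of $O(m^2n^2)$ and matches the worst-case output size up to polylogarithmic factors.

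## 1 Introduction

When the weights in an optimization problem may drift, one wants to know how much harm a given amount of drift can do. Frederickson and Solis-Oba [6, 7] capture this for matroids with the *robustness function*. Raising the weight of an element $e$ by $\delta$ costs $\delta\,c(e)$, and the function maps a budget to the largest increase in the minimum weight of a base that the budget can buy.

Their algorithm *uplift* traces this function one linear piece at a time. They prove that it needs at most $mn$ iterations, where $m$ is the number of elements and $n$ is the rank. This factor enters their running times for general, transversal and scheduling matroids. For partition matroids they reduce it to $O(m)$. It is natural to ask whether the factor $mn$ comes from the analysis or from the function itself. We know of no earlier superlinear lower bound on the number of breakpoints.

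For graphic matroids and for transversal matroids, we construct instances with $\Omega(m\min\{n,m/\log m\})$ breakpoints whenever $m\ge 2n$. Thus the bound $mn$ has the right order if $m\ge n\log n$, and is within a logarithmic factor of it for all $m\ge 2n$. The instances use unequal costs. This is necessary, since we show that unit costs allow at most $3mn^{1/3}$ breakpoints.

For scheduling matroids the answer is different. For arbitrary costs and $m\ge2n$, the maximum number of breakpoints is $\Theta(m\min\{n,\sqrt m\})$. The upper bound comes from a recurrence over pairs of time intervals. Each subproblem creates at most one new breakpoint, and only $O(m\min\{n,\sqrt m\})$ subproblems are distinct.

The same recurrence yields a deterministic algorithm that lists all the breakpoints for a scheduling matroid in $\tilde O(m\min\{n,\sqrt m\})$ time. Here $\tilde O$ hides powers of $\log m$, and an arithmetic operation or comparison counts as one step. The algorithm of [6] takes $O(mn^2(m+n^2))$ time, later improved to $O(m^2n^2)$ in [8]. One can reach $O(m^2n\log m)$ by using the scheduling algorithm of Shioura, Shakhlevich and Strusevich [16] inside the parametric method of Eisner and Severance [4]. When $m=\Theta(n)$, our bound is $\tilde O(m^{3/2})$, against $\tilde O(m^3)$ for that combination.

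Several ingredients come from earlier work. Duality was applied to robustness problems by Jüttner [12] and by Baïou and Barahona [1]. Lemma 2.1 expresses that duality through principal partitions [9], and we do not claim it as new. Our monotonicity arguments are those of Topkis [17]. The set function in Section 4.2 is a variant of the one behind the critical intervals of Yao, Demers and Shenker [18]. Storing one crossing point per subproblem is in the spirit of Overmars and van Leeuwen [13], and the cutoff at $\sqrt m$ in the spirit of Overmars and Yap [14]. The $\Theta(mn^{1/3})$ bound of Dey [3] and Eppstein [5] concerns a different function, in which all weights move along a prescribed line.

Section 2 fixes notation and gives the dual formula. Section 3 treats graphic and transversal matroids. Section 4 proves both bounds for scheduling matroids, and Section 5 presents the algorithm.

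## 2 Terminology and a Dual Formula

Let $M$ be a matroid of rank $n\ge1$ on $E=\{1,\dots,m\}$, with weights $0\le w_1\le\dots\le w_m$ and costs $c(j)>0$. Write $c(T)$ for the total cost of a set $T$, and $\mu(w)$ for the minimum weight of a base. The robustness function is

$$F_M(b)=\max\{\mu(w+x)-\mu(w)\mid x\ge0,\ c\cdot x\le b\}.$$

It is concave, non-decreasing and piecewise linear [6]. A *breakpoint* of a piecewise linear function on $[0,\infty)$ is a positive number at which its slope changes.

Let $E_t=\{1,\dots,t\}$. For $\lambda\ge0$ define

$$R_t(\lambda)=\min\{\mathit{rank}(T)+\lambda\,c(E_t-T)\mid T\subseteq E_t\}.$$

This function is concave and non-decreasing, and it equals $\mathit{rank}(E_t)$ for large $\lambda$. The intercepts of its pieces are distinct integers between $0$ and $n$, so it has at most $n$ breakpoints. Let $\lambda_0$ be the least $\lambda$ with $R_m(\lambda)=n$, and put

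$$G(\lambda)=\sum_{t<m}(w_{t+1}-w_t)\,(\mathit{rank}(E_t)-R_t(\lambda)).$$

**LEMMA 2.1.** *We have $F_M(b)=\min\{G(\lambda)+\lambda b\mid\lambda\ge\lambda_0\}$. The number of breakpoints of $F_M$ equals the number of values $\lambda>\lambda_0$ that are breakpoints of some $R_t$ with $t<m$ and $w_t<w_{t+1}$.*

*Proof.* Let $G^*(\lambda)=\sup_{x\ge0}\{\mu(w+x)-\mu(w)-\lambda\,c\cdot x\}$. Since $F_M$ is concave and non-decreasing, $F_M(b)=\min_{\lambda\ge0}\{G^*(\lambda)+\lambda b\}$. Put $A(z)=\{j\mid w_j\le z\}$ and $T(z)=\{j\mid w_j+x_j\le z\}$. The greedy algorithm gives $\mu(w)=\int_0^\infty(n-\mathit{rank}(A(z)))\,dz$, and likewise for $w+x$. So the quantity maximized in $G^*$ is

$$\int_0^\infty\big[\mathit{rank}(A(z))-\mathit{rank}(T(z))-\lambda\,c(A(z)-T(z))\big]\,dz.\tag{1}$$

Let $T_t$ be a largest minimizer of the submodular function $\psi(T)=\mathit{rank}(T)-\lambda c(T)$ over $T\subseteq E_t$. It attains $R_t(\lambda)$. Since

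$$\psi(T_t\cup T_{t+1})\le\psi(T_{t+1})+\psi(T_t)-\psi(T_t\cap T_{t+1})\le\psi(T_{t+1}),$$

we have $T_t\subseteq T_{t+1}$.

Suppose that $\lambda\ge\lambda_0$, so that $T_m=E$. Bounding the integrand pointwise shows that (1) is at most $G(\lambda)$. Now raise each element $j$ to weight $w_t$, where $t$ is the first index with $j\in T_t$. Then $T(z)=T_t$ for $w_t\le z<w_{t+1}$, and equality holds. Hence $G^*(\lambda)=G(\lambda)$.

Suppose that $\lambda<\lambda_0$, and raise the elements of $E-T_m$ to a large weight $K$. The integrand equals $n-R_m(\lambda)>0$ on $[w_m,K)$, so $G^*(\lambda)=\infty$. This proves the formula.

The function $G$ is convex and non-increasing. Therefore $\lambda_0$ and each larger breakpoint of $G$ is the unique minimizer in the formula for an open interval of positive budgets, and these numbers are exactly the slopes of $F_M$. Finally, a sum of convex functions has a breakpoint exactly where one of its terms does. □

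As an illustration, take the example of [6]: a uniform matroid of rank 2 with weights $1,1,1,2,4$ and costs $1,4,1,1,8$. The breakpoints of $R_3$ are $1/4$ and $1/2$, those of $R_4$ are $1/4$ and $1/3$, and $\lambda_0=1/7$. So $F_M$ has slopes $1/2,1/3,1/4,1/7$, and $F_M(27)=G(1/7)+27/7=7$.

Lemma 2.1 recovers the bound $mn$. For small integer costs, Jarník's way of counting the edges of a lattice polygon [11] gives more.

**COROLLARY 2.1.** *If the costs are positive integers with sum $C$, then $F_M$ has at most $3m^{2/3}(nC)^{1/3}$ breakpoints. For unit costs it has at most $3mn^{1/3}$.*

*Proof.* A breakpoint of $R_t$ equals $a/a'$, where the positive integers $a$ and $a'$ are the rise in intercept and the drop in slope. For fixed $t$, the numbers $a$ sum to at most $n$ and the numbers $a'$ to at most $C$. At most $\varepsilon^2nC$ fractions have $a\le\varepsilon n$ and $a'\le\varepsilon C$, and each $R_t$ has at most $2/\varepsilon$ other breakpoints. Take $\varepsilon=(m/(nC))^{1/3}$. □

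## 3 Graphic and Transversal Matroids

Consider $n$ *slots* and a sequence of *jobs*. Job $j$ has a cost $c(j)$ and a *window* $I_j$, which is a nonempty set of slots. In the associated *transversal matroid*, a set of jobs is independent if its members can be given distinct slots from their windows.

If every window has at most two slots, we also associate a *graphic matroid*. The vertices of its multigraph are the slots and a root. A job joins the two slots of its window, or joins its only slot to the root.

Let $\alpha$ assign each job $j\in E_t$ to a slot $\alpha(j)\in I_j$. The *load* $L(y)$ of a slot $y$ is the total cost of the jobs assigned to it. Call $\alpha$ *balanced* if $\alpha(j)$ has minimum load in $I_j$ for every $j\in E_t$. Call it *strictly balanced* if each of these minima is attained only at $\alpha(j)$.

**LEMMA 3.1.** *If $E_t$ has a balanced assignment, then $R_t(\lambda)=\sum_y\min\{1,\lambda L(y)\}$ in the transversal matroid. The same holds in the graphic matroid if the assignment is strictly balanced.*

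*Proof.* Let $X=\{y\mid\lambda L(y)>1\}$ and $T=\alpha^{-1}(X)$. By balance, the windows of $T$ lie in $X$, so $\mathit{rank}(T)\le|X|$ in either matroid. This set $T$ shows that $R_t(\lambda)$ is at most the stated sum.

For the converse, a set of jobs on which $\alpha$ is injective is independent. In the transversal matroid this is the definition. In the graphic matroid, the least loaded slot on a cycle would be assigned both of its edges on that cycle. Thus every $T\subseteq E_t$ satisfies

$$\mathit{rank}(T)+\lambda c(E_t-T)\ \ge\ |\alpha(T)|+\sum_{y\notin\alpha(T)}\lambda L(y)\ \ge\ \sum_y\min\{1,\lambda L(y)\}.\qquad\square$$

**LEMMA 3.2.** *Take a sequence of at most $m-n$ jobs on $n$ slots. Suppose that $K$ distinct positive loads occur in balanced assignments of its prefixes. Then one can append jobs with one-slot windows and choose weights so that the transversal matroid has $m$ elements, rank $n$, and at least $K$ breakpoints in its robustness function. The same holds for the graphic matroid if the assignments are strictly balanced.*

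*Proof.* Let $C$ exceed all the loads. Append jobs of cost $C$, at least one for each slot, until there are $m$ jobs. Set $w_t=t$. The appended jobs contain a base, so $R_m(1/C)=n$ and $\lambda_0\le1/C$. By Lemma 3.1, each of the $K$ loads $L$ gives a breakpoint $1/L>\lambda_0$ of some $R_t$ with $t<m$. Apply Lemma 2.1. □

We therefore want each new job to change many loads. The *own cost* of a slot is the total cost of the jobs whose window is that slot alone. To *raise* a slot to $a$ is to append one such job, bringing its own cost up to $a$.

Our constructions have two kinds of slots, *switches* and *targets*, joined by jobs called *links*. Raising one switch pushes its links onto all the targets. In the next proof the switches form a binary counter.

**THEOREM 3.1.** *For all $n\ge1$ and $m\ge\max\{2n,12\}$, there are a graphic matroid and a transversal matroid with $m$ elements and rank $n$ whose robustness functions, for suitable weights and costs, have $\Omega(m\min\{n,m/\log m\})$ breakpoints.*

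*Proof.* Let $k\ge0$ be the largest integer with $2^k+k\le n$ and $(k+2)2^k\le m/4$. Put $q=2^k$ and $\beta=q+2$. Then $q=\Omega(\min\{n,m/\log m\})$. Use switches $\sigma_0,\dots,\sigma_{k-1}$ and targets $\tau_1,\dots,\tau_q$, and leave the other slots unused. The job sequence starts with one link for each pair $(i,s)$, with window $\{\sigma_i,\tau_s\}$ and cost $\beta^i$.

Write an integer $z\ge0$ as $\sum_{i\le k}z_i2^i$, with $z_i\in\{0,1\}$ for $i<k$ and $z_k=\lfloor z/q\rfloor$. The function

$$h(z)=\beta^k+\sum_{i\le k}z_i\beta^i$$

is integer valued and strictly increasing. Perform steps $z=0,1,2,\dots$ as follows.

- If $q$ divides $z$, raise every target $\tau_s$ to $h(z)+s/(q+1)$.
- Otherwise, let $i$ be the least index with $z_i=1$, and raise $\sigma_i$ to $h(z)+\beta^i$.

Since $h$ increases, all appended jobs have positive cost.

After step $z$, assign the links of $\sigma_i$ to their targets if $z_i=1$, and to $\sigma_i$ if $z_i=0$. Target $\tau_s$ then has load $h(z)+s/(q+1)$, which lies strictly between $h(z)$ and $h(z)+1$. To prove strict balance, we show that $L(\sigma_i)\ge h(z)+1$ if $z_i=1$, and that $L(\sigma_i)\le h(z)$ if $z_i=0$.

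If $\sigma_i$ has never been raised, then $z_i=0$ and $L(\sigma_i)=q\beta^i<\beta^k\le h(z)$. Otherwise let $z'$ be the last step that raised it.

- Suppose $z_i=1$. Then $z'$ is $z$ with its digits below $i$ cleared. Hence $h(z)\le h(z')+\beta^i-1=L(\sigma_i)-1$.
- Suppose $z_i=0$. Then $z\ge z'+2^i$. The numbers $h(z'-2^i)=h(z')-\beta^i$ and $h(z'+2^i)$ are distinct multiples of $\beta^{i+1}$. Hence
$$h(z)\ge h(z')-\beta^i+\beta^{i+1}=h(z')+\beta^i+q\beta^i=L(\sigma_i).$$

Run $\lfloor m/(8q)\rfloor\ge1$ rounds of $q$ steps each. A round appends fewer than $2q$ jobs, and there are at most $m/4$ links. So there are at most $m/2\le m-n$ jobs in all. The target loads are all distinct, and there are $q^2\lfloor m/(8q)\rfloor\ge mq/16$ of them. Apply Lemma 3.2. □

An iteration of *uplift* stays within one linear piece of $F_M$. So for $m\ge n\log n$ and $m\ge2n$, the bound of $mn$ iterations in [6] is also tight up to a constant factor.

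## 4 Scheduling Matroids

A *scheduling matroid* is a transversal matroid in which the slots are consecutive units of time and every window is an interval. Throughout this section and the next, let $\nu=\min\{n,\sqrt m\}$.

### 4.1 The Lower Bound

A link must now contain every slot between its switch and its target. We therefore count in unary.

**LEMMA 4.1.** *For all $n\ge1$ and $m\ge\max\{2n,12\}$, there is a scheduling matroid with $m$ elements and rank $n$ whose robustness function, for suitable weights and costs, has $\Omega(m\nu)$ breakpoints.*

*Proof.* Let $q$ be the largest integer with $2q-1\le n$ and $q^2+2q\le m/4$. Then $q=\Omega(\nu)$. Name the first $2q-1$ slots, in order,

$$\sigma_{q-1},\dots,\sigma_1,\ \tau_1,\dots,\tau_q.$$

Start with one link of cost 1 for each pair $(i,s)$, with window running from $\sigma_i$ to $\tau_s$. Then perform rounds $z=1,\dots,\lfloor m/(8q)\rfloor$. In round $z$, put $h=2qz$. Step 0 raises every $\tau_s$ to $h+1-s/(q+1)$. For $1\le i<q$, step $i$ raises $\sigma_i$ to $h+q$.

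After step $i$, assign the links of $\sigma_1,\dots,\sigma_i$ to their targets and all other links to their switches. The loads are as follows.

- Each of $\sigma_1,\dots,\sigma_i$ has load $h+q$.
- Target $\tau_s$ has load $h+i+1-s/(q+1)$. This decreases with $s$ and lies strictly between $h$ and $h+q$.
- The remaining switches all have load $q$ if $z=1$, and load $(h-q)+q=h$ if $z>1$.

So every link is assigned to a least loaded slot of its window. Each round appends fewer than $2q$ jobs and produces $q^2$ new target loads. In total there are at most $m/2$ jobs and at least $mq/16$ distinct loads. Apply Lemma 3.2. □

### 4.2 A Recurrence on the Timeline

Fix any scheduling matroid. We may assume that it has exactly $n$ slots. To arrange this, compute a maximum matching of jobs to slots by the earliest deadline rule [10], in $O(m\log m)$ time, and delete the unused slots. The Mendelsohn–Dulmage theorem [15] says that a matchable set of jobs and a matchable set of slots can be covered by a single matching. Hence the deletion does not change the matroid.

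We embed the slots in a *timeline* $P$ of $N$ *positions*, where $N$ is a power of two. Slots have length 1 and the other positions, called *dummies*, have length 0. Let $\ell(X)$ be the total length of $X\subseteq P$. The first and last positions are dummies that lie in no window. We also fix a cutoff $\kappa$.

- If $n\le\sqrt m$, add dummies only at the two ends of the timeline, so that $N=O(n)$. Set $\kappa=1$.
- If $n>\sqrt m$, also give each job two dummies of its own, one in the gap before its first slot and one in the gap after its last slot. Let its window run from one to the other. Then $N=\Theta(m)$, and each position is an end of at most one window. Let $\kappa$ be a power of two with $\sqrt N\le\kappa<2\sqrt N$.

In both cases $N=O(m)$ and $\kappa+N/\kappa=O(\nu)$. Moreover, an interval of $k$ positions with $2\le k\le\kappa$ contains at most $k$ window ends.

Let $p_j=\min\{1,\lambda c(j)\}$. For $0\le t\le m$ and $X\subseteq P$, define

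$$\phi_t(X)=\sum_{j\le t,\ I_j\subseteq X}p_j-\ell(X).$$

This function is supermodular in $X$. It depends on $\lambda$, as do the quantities defined from it below, and we usually omit that argument. For positions $a<b$, let $W_t(a,b)$ be the value of $\phi_t$ on the set of positions strictly between $a$ and $b$.

A *chain* of a nonempty set $U\subseteq P$ is a subset $Y\subseteq U$ that contains $\min U$ and $\max U$. Its *interior* is $X=[\min U,\max U]-Y$, and its *value* is $\phi_t(X)$. Since windows are intervals, the value is the sum of $W_t(a,b)$ over consecutive members $a,b$ of $Y$. The interiors of the chains of $U$ are closed under union and intersection. Let $V_t(U)$ be the maximum value of a chain of $U$.

By König's theorem [15],

$$\mathit{rank}(T)=\min_{X\subseteq P}\big(\ell(X)+|\{j\in T\mid I_j\not\subseteq X\}|\big).$$

Dummies do not affect this formula, because they can be added to $X$ for free. Substituting it into the definition of $R_t$ and minimizing over $T$ first gives

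$$R_t=\sum_{j\le t}p_j-\max_{X\subseteq P}\phi_t(X)=n+W_t(\min P,\max P)-V_t(P).\tag{2}$$

**LEMMA 4.2.** *Let $X$ and $X'$ be the interiors of optimal chains of $U$ at parameter values $\lambda\le\lambda'$, respectively. Then $X\cup X'$ is optimal at $\lambda'$.*

*Proof.* Write $\phi$ and $\phi'$ for $\phi_t$ at $\lambda$ and at $\lambda'$. Then

$$\phi'(X\cup X')-\phi'(X')\ \ge\ \phi'(X)-\phi'(X\cap X')\ \ge\ \phi(X)-\phi(X\cap X')\ \ge\ 0.$$

The inequalities use, in turn, supermodularity, the monotonicity of each $p_j$, and the optimality of $X$. □

The next lemma is the key step. An optimal chain either skips an interval $S$ or meets it, and in the second case the problem splits at $S$.

**LEMMA 4.3.** *Let $S\subset U$ be a nonempty interval of positions containing neither $\min U$ nor $\max U$. Let $U^-=\{a\in U\mid a\le\max S\}$ and $U^+=\{a\in U\mid a\ge\min S\}$, and put*

$$A=V_t(U-S),\qquad B=V_t(U^-)+V_t(U^+)-V_t(S).$$

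*Then $V_t(U)=\max\{A,B\}$. Furthermore, there is a threshold $\theta\in[0,\infty]$ such that $A(\lambda)\ge B(\lambda)$ if and only if $\lambda\ge\theta$.*

*Proof.* Clearly $A\le V_t(U)$, with equality exactly when some optimal chain of $U$ avoids $S$.

Let $X^-$ and $X^+$ be optimal interiors for $U^-$ and $U^+$. Their union is an interior for $U$, and their intersection is an interior for $S$. Supermodularity gives $B\le V_t(U)$.

Suppose that an optimal chain $Y$ of $U$, with interior $X$, contains a position $z\in S$. Let $X'$ be an optimal interior for $S$. Since $X\cup X'$ is an interior for $U$,

$$\phi_t(X\cap X')\ge\phi_t(X')+\phi_t(X)-\phi_t(X\cup X')\ge\phi_t(X').$$

So $Y'=S-(X\cap X')$ is an optimal chain of $S$, and it contains $z$. Exchange the parts of $Y$ and $Y'$ that lie to the right of $z$. This gives a chain of $U^-$ and a chain of $U^+$ with total value $V_t(U)+V_t(S)$. Hence $B=V_t(U)$ in this case, and the formula follows.

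Finally, $A\ge B$ holds exactly when some optimal interior contains $S$. By Lemma 4.2 this persists as $\lambda$ grows, and by continuity it holds on a closed set. □

A *pair* $(u,v)$ consists of two intervals of positions with $\max u<\min v$. Write $y=\max u$ and $y'=\min v$, and define

$$H_t(u,v)=V_t(u\cup v)-W_t(y,y').$$

From now on all intervals are *dyadic*, that is, obtained from $P$ by repeated halving. The left and right halves of $u$ are $u_1$ and $u_2$. Then $V_t(u)=H_t(u_1,u_2)$ if $|u|\ge2$, and $V_t(u)=0$ if $|u|=1$. Lemma 4.3, with $U=u\cup v$ and with $S=u_2$ or $S=v_1$, gives

$$H_t(u,v)=\max\{H_t(u_1,v)+W_t(\max u_1,y')-W_t(y,y'),\ \ H_t(u_2,v)+V_t(u)-V_t(u_2)\},\tag{3}$$

$$H_t(u,v)=\max\{H_t(u,v_2)+W_t(y,\min v_2)-W_t(y,y'),\ \ H_t(u,v_1)+V_t(v)-V_t(v_1)\}.\tag{4}$$

In each formula, the second argument applies below a threshold and the first applies from the threshold on.

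**LEMMA 4.4.** *If no window begins in $u$ and ends in $v$, then*

$$H_t(u,v)=H_t(u,\{y'\})+H_t(\{y\},v).\tag{5}$$

*Proof.* For $a\in u$ and $b\in v$ we have

$$W_t(a,b)+W_t(y,y')=W_t(a,y')+W_t(y,b).$$

Indeed, the lengths on the two sides agree. A job is counted differently on the two sides only if its window begins in $(a,y]$ and ends in $[y',b)$, and there is no such job. Apply the identity with $a$ the last member of a chain in $u$ and $b$ its first member in $v$. The two parts of the chain can then be optimized independently, which gives (5). □

### 4.3 Counting the Subproblems

Call a pair *even* if $|v|\in\{|u|,2|u|\}$. We use five kinds of pairs.

1. *Long:* even, with $|v|>\kappa$.
2. *Linked:* even, with $2\le|u|\le|v|\le\kappa$, and one of the $m$ windows begins in $u$ and ends in $v$.
3. *Unlinked:* as in the previous case, but with no such window.
4. *One-sided:* one interval is a single position, and the other has between 2 and $\kappa$ positions.
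5. *Trivial:* both intervals are single positions. Here $H_t=0$.

Expand a long or linked pair by (3) if $|u|=|v|$, and by (4) otherwise. Expand an unlinked pair by (5). Expand a one-sided pair by whichever of (3) and (4) halves its larger interval. Read each term $V_t(x)$ with $|x|\ge2$ as $H_t(x_1,x_2)$. Then every pair on a right-hand side is again of one of the five kinds, and has smaller *size* $|u|+|v|$.

We replace each unlinked term at once by its two one-sided terms, and we drop trivial terms. To each remaining triple $(u,v,t)$ we attach a *key*.

- For a long or linked pair, the key consists of $(u,v)$ and the set of jobs $j\le t$ with a window end in $u\cup v$.
- For a one-sided pair $(u,\{y'\})$, the key consists of the label "left", the interval $u$, the set of jobs $j\le t$ with a window end in $u$, and the set of all jobs whose windows begin in $u$ and end before $y'$. It does not record $y'$.
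- For a one-sided pair $(\{y\},v)$, the key is defined symmetrically, with the label "right".

**LEMMA 4.5.** *The key of $(u,v,t)$ determines the function $H_t(u,v)$ and the keys of the triples in its expansion.*

*Proof.* Let $J$ be the set of jobs $j\le t$ whose windows lie strictly between $\min u$ and $\max v$, and either begin in $u$ or end in $v$. Subtracting $W_t(y,y')$ from the value of a chain cancels everything strictly between $u$ and $v$. Thus

$$H_t(u,v)=\max_Y\Big[\sum_{j\in J,\ I_j\cap Y=\emptyset}p_j-\ell((u\cup v)-Y)\Big],$$

where $Y$ ranges over the chains of $u\cup v$. The key determines $J$. If $v=\{y'\}$, then $y'$ belongs to every chain and to no window of $J$, so the expression depends only on $u$ and $J$. The case $u=\{y\}$ is symmetric.

For the second claim, every interval recorded in a key of the expansion lies inside an interval recorded in the original key. So the jobs $j\le t$ with an end in it are determined. A position that the original key does not record occurs only in terms $(u_i,\{y'\})$ coming from a one-sided pair, and in their mirror images. The windows that begin in $u_i$ and end before $y'$ can be read off the corresponding set for $u$. □

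**LEMMA 4.6.** *There are $O(mN/k)$ keys of long pairs with $|v|=k$, and $O(m\nu)$ keys in all.*

*Proof.* Let $e(u)$ be the number of window ends in $u$. A long or linked pair has at most $1+e(u)+e(v)$ keys. The numbers $e(u)$ sum to $2m$ over the dyadic intervals of any one size. So the long pairs with $|v|=k$ have $O((N/k)^2+mN/k)=O(mN/k)$ keys. Summing over powers of two $k>\kappa$ gives $O(mN/\kappa)$.

Now let $2\le k\le\kappa$. Each job links at most two pairs with $|v|=k$, and each such pair has at most $2k+1$ keys. The one-sided pairs whose larger interval has $k$ positions have at most $2(N/k)(k+1)^2$ keys. Both counts are $O(mk)$, and summing over powers of two $k\le\kappa$ gives $O(m\kappa)$. □

**THEOREM 4.1.** *The robustness function of every scheduling matroid has $O(m\min\{n,\sqrt m\})$ breakpoints. With arbitrary positive costs, this is tight for all $m\ge\max\{2n,12\}$.*

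*Proof.* Choose one representative triple for each key, and take the threshold of its expansion. Let $\Lambda$ consist of $0$, the numbers $1/c(j)$, and the finite thresholds so obtained. By Lemma 4.6, $|\Lambda|=O(m\nu)$.

All breakpoints of the functions $W_t(a,b)$ are among the numbers $1/c(j)$. By Lemma 4.5 and induction on size, all breakpoints of $H_t(u,v)$ lie in $\Lambda$, for every $t$ and every pair of the five kinds. In particular this holds for $V_t(P)$, and by (2) for every $R_t$. Lemma 2.1 gives the upper bound, and Lemma 4.1 gives tightness. □

## 5 Computing the Robustness Function of a Scheduling Matroid

The functions $R_t$ may have far more than $m\nu$ pieces in total, because many of them share pieces. So we do not list them separately. We compute one threshold per key, and then obtain their weighted sum in a single sweep.

A *table* is a piecewise linear function stored as a sorted list of its pieces. We use two families of tables.

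The first family serves for the terms $W_t$. Represent job $j$ by the point $(j,\min I_j,\max I_j)$, and build a range tree on these points [2]. In $\tilde O(m)$ time this gives *canonical sets* of jobs, of total size $\tilde O(m)$. The jobs in any axis-parallel box form a disjoint union of $\tilde O(1)$ canonical sets, which can be found in $\tilde O(1)$ time. Store a table of $\sum_{j\in Z}p_j$ for each canonical set $Z$, and a table of the constant 1. Every $W_t(a,b)$ is then an integer combination of $\tilde O(1)$ tables.

The second family consists of the functions $V_t(x)$ for dyadic intervals $x$ with $2\le|x|\le\kappa$. The algorithm fills these in as it goes. Since $x$ contains at most $|x|$ window ends, it needs at most $|x|+1$ tables as $t$ varies.

Each of these tables has $O(|x|)$ pieces. Indeed, by Lemma 4.2 the largest optimal interior grows with $\lambda$, so it changes at most $|x|$ times. Between changes, the function bends only at the values $1/c(j)$ of jobs inside $x$. The second family therefore has $O(N\kappa)=O(m\nu)$ pieces in total.

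Create a *node* for each key. Its two *branches* are the two arguments of the maximum in the expansion of its representative. Write each branch as an integer combination of $\tilde O(1)$ nodes and tables. In doing so, use a table for $V_t(x)$ if $2\le|x|\le\kappa$, and use $H_t(x_1,x_2)$ if $|x|>\kappa$. The result is an acyclic network.

The network can be built in $\tilde O(m\nu)$ time. For each recorded pair or interval, sort the relevant jobs by index, and for one-sided keys also by the far end of the window. Each job set in a key is a prefix of one of these lists. So keys and representatives can be enumerated from the lists, and the key of a given triple can be found by binary search.

A *selection* chooses one branch at every node. The selection *at* $\lambda$ chooses the first branch at nodes whose threshold is at most $\lambda$, and the second branch elsewhere. Put $s(z)=|v|/\kappa$ if node $z$ belongs to a long pair $(u,v)$, and $s(z)=1$ otherwise.

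**LEMMA 5.1.** *Under any selection, $\tilde O(s(z))$ nodes and tables are reachable from node $z$ through selected branches. Moreover, $\sum_z s(z)=\tilde O(m\nu)$.*

*Proof.* Let $(u,v,t)$ represent $z$. By Lemma 4.5, we may describe all reachable nodes by triples with this same $t$.

Each branch of (3) and (4) has one leading term $H_t$. Following leading terms gives a path of length $O(\log N)$. This path forks at most once, namely at an unlinked pair, since after that all its pairs are one-sided. The only other terms that are not tables are terms $V_t(x)$ with $|x|>\kappa$ and $x$ inside $u$ or $v$. Each such $x$ starts one more path of the same kind. There are $O(s(z))$ such intervals, and each node refers to $\tilde O(1)$ tables. This proves the first claim.

By Lemma 4.6, the long pairs with $|v|=k$ contribute $O(mN/k)\cdot k/\kappa=O(m\nu)$ to the sum. There are $O(\log m)$ values of $k$, and the other nodes contribute $O(m\nu)$. □

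Suppose that the thresholds and tables below $z$ are known. Given $\lambda$, we can then *evaluate* either branch of $z$ in $\tilde O(s(z))$ time. We visit each node reachable under the selection at $\lambda$ once, and return the line that agrees with the branch on a small interval $[\lambda,\lambda+\varepsilon]$. The algorithm is as follows.

**Algorithm** *scheduling_robustness*$(M,c)$
&emsp;Build the timeline, the first family of tables, and the network.
&emsp;$\Lambda\leftarrow\{0\}\cup\{1/c(j)\mid j\in E\}$, stored in a balanced search tree
&emsp;**for** each size $k$, in increasing order, **do**
&emsp;&emsp;For each node of size $k$, find its threshold and, if finite, insert it into $\Lambda$.
&emsp;&emsp;Fill in the tables $V_t(x)$ with $|x|=k\le\kappa$.
&emsp;**end for**
&emsp;List the pieces of $Q=\sum_{t<m}(w_{t+1}-w_t)R_t$ and of $R_m$.
&emsp;$\lambda_0\leftarrow$ last breakpoint of $R_m$; &ensp;$G\leftarrow Q(\infty)-Q$
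&emsp;**return** the lower envelope of the lines $b\mapsto G(\lambda)+\lambda b$,
&emsp;&emsp;where $\lambda$ is $\lambda_0$ or a larger breakpoint of $G$

**LEMMA 5.2.** *The for-loop can be executed in $\tilde O(m\nu)$ time.*

*Proof.* Consider a node $z$ with branches $A$ and $B$. All nodes and tables that they use have already been processed. As in the proof of Theorem 4.1, all breakpoints of $A$ and $B$ lie in the current set $\Lambda$.

If $A(0)\ge B(0)$, the threshold is 0. Otherwise, Lemma 4.3 lets us find the largest $\lambda\in\Lambda$ with $A(\lambda)<B(\lambda)$ by binary search. Both branches are linear from this $\lambda$ to the next member of $\Lambda$, or to infinity if there is none. The threshold is the point to the right of $\lambda$ where the two lines meet, or $\infty$ if there is no such point. This takes $O(\log m)$ evaluations. By Lemma 5.1, all thresholds are found in $\tilde O(m\nu)$ time.

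Now consider a table $V_t(x)$. The function $W_t(\min x,\max x)-V_t(x)$ is concave, since it is a minimum over chains of a constant plus a sum of functions $p_j$. It has $O(|x|)$ pieces, and it can be evaluated in $\tilde O(1)$ time through $H_t(x_1,x_2)$. Evaluations at $0$ and at $\max\Lambda$ give its first and last pieces.

Given these two pieces, the method of Eisner and Severance [4] lists a concave function with $K$ pieces using $O(K)$ evaluations of tangent lines. So the table takes $\tilde O(|x|)$ time, and all tables together take $\tilde O(m\nu)$ time. □

**LEMMA 5.3.** *After the for-loop, the pieces of any linear combination of $R_1,\dots,R_m$ can be listed in $\tilde O(m\nu)$ time.*

*Proof.* By (2), the function is a linear combination of $\tilde O(m)$ nodes and tables. Given a selection, replace each node by its selected branch, working from larger nodes to smaller ones. Let $\omega(z)$ be the total coefficient that the node or table $z$ receives in this process. Under the selection at $\lambda$, the function equals $\sum_f\omega(f)f$ on a small interval $[\lambda,\lambda+\varepsilon]$, where $f$ ranges over the tables.

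Compute the coefficients at $\lambda=0$ in one pass over the network. Then sweep $\lambda$ upward through the thresholds of the nodes and the breakpoints of the tables. Maintain the coefficients, the current piece of each table, and the sum of these pieces weighted by $\omega$.

A breakpoint of a table takes constant time. At the threshold of a node $z$, the selected branch of $z$ changes, while $\omega(z)$ does not. Propagate $-\omega(z)$ down the old branch and $+\omega(z)$ down the new one, visiting the reachable nodes in decreasing order of size. By Lemma 5.1 this takes $\tilde O(s(z))$ time.

That lemma holds for every selection, so events with equal $\lambda$ may be handled in any order. Once they have all been handled, the maintained sum is the piece to the right of $\lambda$. Each node changes branch at most once, and the tables have $\tilde O(m\nu)$ pieces. The time bound follows. □

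**THEOREM 5.1.** *The robustness function of a scheduling matroid, given by release times and deadlines, can be computed deterministically with $\tilde O(m\min\{n,\sqrt m\})$ arithmetic operations and comparisons.*

*Proof.* For large $\lambda$ we have $R_t(\lambda)=\mathit{rank}(E_t)$, so the algorithm computes $G$ and $\lambda_0$ correctly. By Lemma 2.1 it returns $F_M$. The lines in the last step are sorted by slope, so their envelope takes linear time. Lemmas 5.2 and 5.3 bound the remaining work. □

By Lemma 4.1, for $m\ge2n$ no algorithm that lists all the breakpoints can improve this worst-case bound by more than a polylogarithmic factor.

## 6 Conclusions

The three classes of matroids studied in [6] differ in the size of their robustness functions. With arbitrary costs and $m\ge2n$, partition matroids have $O(m)$ breakpoints [6], and scheduling matroids have $\Theta(m\min\{n,\sqrt m\})$ in the worst case. Transversal matroids, like graphic ones, reach $\Theta(mn)$ once $m\ge n\log n$. For scheduling matroids, the whole function can be computed in time within polylogarithmic factors of its worst-case size.

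A gap of at most a logarithmic factor remains for general matroids with $2n\le m<n\log n$. For $m=2n$, for instance, the maximum lies between $\Omega(n^2/\log n)$ and $O(n^2)$. We also do not know whether the bound $O(mn^{1/3})$ for unit costs is tight.
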